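\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{assumption}[proposition]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\fr}{\mathfrak{r}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\title{The Sample Complexity of Probabilistic Robustness:\\ A Short Proof by Coin Tossing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier is probabilistically robust at an example if it withstands all but a fraction $\rho$ of the perturbations of that example. Robey, Chamon, Pappas, and Hassani state that for every $\rho_o\in(0,1/2)$, some hypothesis class has sample complexity $\Theta(\log(1/\rho_o)/\epsilon^2)$ at $\rho=0$, but only $\Theta(1/\epsilon^2)$ for $\rho_o\le\rho\le1-\rho_o$ and for the nominal loss. Their argument combines the fundamental theorem of VC theory with two case analyses. We give a short, self-contained proof from Markov's inequality, the union bound, and Cauchy--Schwarz. It uses $\lceil1/\rho_o\rceil$ classifiers with small disjoint supports, whose adversarial losses are independent fair coins under a suitable distribution. The proof gives explicit constants and the sharp dependence on the confidence, and it closes a gap in the original lower bound.
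\end{abstract}

\section{Introduction}

Learning from data rests on the premise that the smallest empirical risk in a hypothesis class is close to the smallest true risk. For the nominal 0-1 loss, finite VC dimension guarantees this. The guarantee is lost once each example may be perturbed adversarially: a class of VC dimension one can have an arbitrarily complex family of robust losses \cite{cullina,mhs}.

Robey et al.\ \cite{robey} proposed to disregard a small fraction $\rho$ of the perturbations. Their main learning-theoretic result (Proposition~4.2, stated formally as Proposition~B.1) says that for some classes, this restores the sample complexity of nominal learning. In this paper we prove that result using only elementary facts about coin tosses. Our contributions are as follows.
\begin{itemize}
\item \textbf{An elementary proof.} One upper bound and one lower bound cover the adversarial, probabilistic, and nominal losses together. The whole proof is in Appendix~\ref{app:main}, and it quotes no result from learning theory.
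\item \textbf{The full statement.} We obtain matching bounds for every $\rho_o\in(0,1/2)$ and for general absolutely continuous perturbations. Our only geometric assumption follows from one used in the original proof, and we show that the result is false without it.
\item \textbf{A repaired lower bound.} The class in \cite{robey} does not have the claimed sample complexity at $\rho=0$ under that paper's definition. Ours does.
\end{itemize}
We also include a brief proof of the Gaussian classification trade-off of \cite{robey}, which is independent of the main argument.

\section{Robust learning from samples}

Examples $(x,y)$ are drawn from a distribution $\fD$ on $\cX\times\cY$, where $\cX\subseteq\R^d$ and $\cY$ is a finite set of labels containing $0$ and $1$. Hypotheses are Borel maps $h:\R^d\to\cY$. Perturbations $\delta$ are drawn from a probability measure $\fr$ on $\Delta\subseteq\R^d$ that is absolutely continuous with respect to Lebesgue measure. We write $\fr_x(E)=\fr(E-x)$ for the law of $x+\delta$. The \emph{nominal loss} and the \emph{robust loss at level} $\rho\in[0,1)$ are, respectively,
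\begin{equation}\label{eq:loss}
g_h(x,y)=\I[h(x)\ne y]
\qquad\text{and}\qquad
g_h(x,y)=\I\big[\fr_x(\{h\ne y\})>\rho\big].
\end{equation}
The second is the $\rho$-essential supremum of the 0-1 loss from \cite{robey}, and $\rho=0$ is the adversarial case.

Let $\Eh$ denote the average over $N\ge1$ i.i.d.\ examples. Given a class $\cH$ and one of these losses, set
\[
P^\star=\min_{h\in\cH}\E g_h,\qquad \hat P^\star=\min_{h\in\cH}\Eh g_h .
\]
We call $N$ \emph{sufficient} for accuracy $\epsilon$ and confidence $1-\beta$ if
\begin{equation}\label{eq:suff}
\Prob\big[\,|P^\star-\hat P^\star|\le\epsilon\,\big]\ge1-\beta\qquad\text{for every }\fD .
\end{equation}
As in \cite[Proposition~B.1]{robey}, the \emph{sample complexity} is the number of samples needed for \eqref{eq:suff}.

\subsection{Separations through shattering}

Cullina et al.\ \cite{cullina} and Montasser et al.\ \cite[Lemma~2]{mhs} showed that classifiers with pairwise disjoint supports can have adversarial losses that shatter many points. Robey et al.\ thickened the supports in \cite{mhs} to sets of small positive measure, and Raman et al.\ \cite{raman} adapted the construction to obtain hardness at positive $\rho$. These separations concern methods that stay within the class. For the worst-case loss, improper learners are now known to attain the classical VC rates \cite{montasser26,hs}.

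The only argument we know for the result studied here is that of \cite{robey}; the later version in \cite{thesis} starts from the same reduction. It shatters about $\log_2(1/\rho_o)$ points at $\rho=0$, and checks case by case that neither of the other two kinds of loss shatters a pair. It then invokes the fundamental theorem of statistical learning \cite[Theorem~6.8]{ssbd} in its sharp form, whose upper bound is usually proved by chaining.

\medskip\noindent\textbf{Pitfalls of shattering.}
Shattering obstructs uniform convergence, but it need not obstruct \eqref{eq:suff}. Take binary labels and $\fr$ uniform on $\Delta$. Each hypothesis of \cite{robey} equals $1$ outside a set of volume at most $\rho_o\operatorname{vol}(\Delta)$, so at $\rho=0$ it has loss $1$ on every example with label $0$. The hypothesis with the all-zero signature is identically $1$, so it has loss $0$ on every example with label $1$. Thus $P^\star$ and $\hat P^\star$ are just the probability and the empirical frequency of the label $0$, and $O(1/\epsilon^2)$ samples suffice for every $\rho_o$. A proof of the stated lower bound therefore needs a different class.

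\subsection{Room for perturbations}

The proof in \cite{robey} picks $\lceil\log_2(1/\rho_o)\rceil+1$ points of $\cX$ whose neighborhoods $x+\Delta$ are disjoint. Since $\rho_o$ is arbitrary, it presumes that there are arbitrarily many such points, as is true when $\cX=\R^d$ and $\Delta$ is bounded. We need only the following consequence, obtained by taking $U_i=x_i+\Delta$.

\begin{assumption}\label{as:room}
For every $k$ there are points $x_1,\dots,x_k\in\cX$ and disjoint Borel sets $U_1,\dots,U_k\subseteq\R^d$ such that $\fr_{x_i}(U_l)>0$ if and only if $i=l$.
\end{assumption}

This assumption is also necessary (Appendix~\ref{app:scope}), so our proof covers every pair $(\cX,\fr)$ for which the result is true.

\section{Statistical guarantees by elementary means}

\subsection{Sample complexity}

We fix the failure probability $\beta\in(0,1/4]$. The constants implicit below depend only on $\beta$.

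\begin{proposition}[stated in {\cite[Propositions~4.2 and~B.1]{robey}}]\label{prop:main}
Under Assumption~\ref{as:room}, each $\rho_o\in(0,1/2)$ admits a class $\cH_o$ whose sample complexity, for $0<\epsilon\le1/6$, is
\[
\begin{cases}
\Theta\big(\log_2(1/\rho_o)/\epsilon^2\big)&\text{at level }\rho=0,\\
\Theta(1/\epsilon^2)&\text{at every level }\rho\in[\rho_o,1-\rho_o],\\
\Theta(1/\epsilon^2)&\text{for the nominal loss.}
\end{cases}
\]
\end{proposition}

Appendix~\ref{app:main} gives a quantitative statement and its proof. The class consists of the indicators of $M=\lceil1/\rho_o\rceil$ sets with three properties.
\begin{enumerate}
\item[(i)] \textbf{Smallness.} Each set is too small to affect the loss at levels in $[\rho_o,1-\rho_o]$.
\item[(ii)] \textbf{Disjointness.} At most one set affects the nominal loss of any given example. A union bound weighted by second moments therefore pays nothing for the size of the class.
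\item[(iii)] \textbf{Independence.} Under a suitable distribution, the $M$ adversarial losses are independent fair coins. The best of $M$ empirical means then falls about $\sqrt{(\log M)/N}$ below $1/2$, which is the source of the logarithm.
\end{enumerate}
No binomial tail estimate has to be imported for (iii). If $N$ is sufficient, then $N$ tosses reveal that a biased coin is biased. By Cauchy--Schwarz, a fair coin must then sometimes look biased too.

Properties (i) and (ii) come from \cite{robey} and \cite{mhs}. To obtain (iii), we index examples by subsets of the hypotheses, whereas those papers index hypotheses by subsets of the examples. This indexing also appears in an oracle lower bound of Montasser \cite{montasser26}. Independent coins are the classical hard instance for prediction with expert advice \cite[Section~3.7]{cbl}. The Cauchy--Schwarz step is the usual $\chi^2$ change of measure \cite[Chapter~2]{tsybakov}, and the use of $\cosh$ in tail bounds is also standard; see \cite{pinelis}. Our contribution is to arrange the class so that these tools are enough.

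\subsection{The trade-off for Gaussian classification}

Now let $y=1$ with probability $\pi$ and $y=-1$ otherwise, and let $x\mid y\sim\mathcal N(y\mu,I_d)$. Let $\fr$ be uniform on the centered Euclidean ball of radius $\gamma<\|\mu\|_2$. Put $q=\ln((1-\pi)/\pi)$. For $\rho\in[0,1/2]$, define $v_\rho\in[0,\gamma]$ by $\Prob[\delta_1>v_\rho]=\rho$.

\begin{proposition}[{\cite[Proposition~4.1]{robey}}, with explicit constants]\label{prop:gauss}
The classifier $\operatorname{sign}\big(x^\top\mu\,(1-v_\rho/\|\mu\|_2)-q/2\big)$ minimizes the level-$\rho$ risk among linear classifiers. This risk exceeds the nominal Bayes risk by an amount in $[0,\gamma/2]$, and by at most $\gamma/\sqrt{8\rho d}$ if $\rho>0$.
\end{proposition}

The proof is in Appendix~\ref{app:gauss}. It keeps the reduction to one dimension from \cite{robey,dobriban}, and replaces the Gaussian approximation of spherical caps by Chebyshev's inequality.

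\section{Conclusion}

The separation between adversarial and probabilistic robustness in \cite{robey} comes down to the difference between estimating the best of $M$ independent coins and estimating a single coin. Our construction uses more centers than the original ($2^M$ of them), but it needs no VC theory. It also allows any $M$, so the separation can be made arbitrarily large at a fixed $\rho_o$.

\appendix

\section{Proof of the sample complexity bounds}\label{app:main}

Proposition~\ref{prop:main} is the case $M=\lceil1/\rho_o\rceil$ of the following statement, since then $1/\rho_o\le M\le1/\rho_o^2$.

\begin{proposition}\label{prop:formal}
Under Assumption~\ref{as:room}, for each $\rho_o\in(0,1/2)$ and each integer $M\ge2$ there is a class $\cH_o$ of $M$ hypotheses with the following property. Put $K=M$ at level $\rho=0$, and put $K=1$ at levels $\rho\in[\rho_o,1-\rho_o]$ and for the nominal loss. Then, for $0<\epsilon\le1/6$ and $0<\beta\le1/4$,
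\[
N\ge\frac{48\ln(K/\beta)}{\epsilon^2}
\quad\Longrightarrow\quad N\text{ is sufficient}\quad\Longrightarrow\quad
N\ge\frac{\ln(K/\beta)}{180\,\epsilon^2}.
\]
\end{proposition}

We use one tail bound, which has the prefactor of Chebyshev's inequality and decays exponentially.

\begin{lemma}\label{lem:tail}
If $f$ takes values in $[-1,1]$ and $0<t\le1/2$, then
$\Prob\big[|\Eh f-\E f|>2t\big]\le \E f^2/\sinh(Nt^2)$.
\end{lemma}

\begin{proof}
Put $v=\E f^2\le1$, $u=Nt^2$, and $Z=tN(\Eh f-\E f)$. Independence and the inequality $e^s\le1+s+s^2$ for $|s|\le1$ give $\E e^{\pm Z}\le(1+vt^2)^N\le e^{vu}$. By convexity,
\[
\E[\cosh Z-1]\le e^{vu}-1\le v(e^u-1)\le2v\sinh u .
\]
On the event in question, $\cosh Z-1>\cosh 2u-1=2\sinh^2u$. Apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:formal}]
\textbf{The class.}
By absolute continuity and the translation invariance of volume, there is an $\eta>0$ such that $\operatorname{vol}(E)\le\eta$ implies $\fr_x(E)<\rho_o$ for all $x$. Take points $x_S$ and sets $U_S$ from Assumption~\ref{as:room}, indexed by the subsets $S\subseteq\{1,\dots,M\}$. Again by absolute continuity, a fine enough grid cuts $U_S$ into pieces of volume at most $2^{-M}\eta$ and $\fr_{x_S}$-mass at most $\fr_{x_S}(U_S)/M$. Hence there are $M$ pieces $B_{S,1},\dots,B_{S,M}$ of positive mass. For $j=1,\dots,M$, let $h_j$ be the indicator of
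\[
E_j=\Big(\bigcup_{S\ni j}B_{S,j}\Big)\setminus\{x_\emptyset\}.
\]
The sets $E_j$ are disjoint and have volume at most $\eta$. Moreover, $\fr_{x_S}(E_j)>0$ if and only if $j\in S$.

Write $g_j$ for the loss of $h_j$, and let $g_0(x,y)=\I[y\ne0]$. From \eqref{eq:loss} we read off the following.
\begin{enumerate}
\item[(a)] At levels $\rho\in[\rho_o,1-\rho_o]$, $g_j=g_0$. Indeed, $\fr_x(\{h_j\ne y\})$ is below $\rho_o$ if $y=0$ and above $1-\rho_o$ otherwise.
\item[(b)] For the nominal loss, $g_j(x,y)=g_0(x,y)$ unless $x\in E_j$.
\item[(c)] At level $\rho=0$, $g_j(x_S,0)=\I[j\in S]$.
\item[(d)] For each of these losses, $g_j(x_\emptyset,y)=y$ when $y\in\{0,1\}$.
\end{enumerate}
Fix one of the losses and put $z=K/\beta\ge4$.

\medskip\noindent\textbf{The upper bound.}
Let $N\ge48\epsilon^{-2}\ln z$. Put $f_0=g_0$ and $f_j=g_j-g_0$ for $j\ge1$. At any example, at most $K$ of $f_1,\dots,f_M$ are nonzero. This is trivial at $\rho=0$, and otherwise follows from (a), (b), and disjointness. Hence $\sum_{j=0}^M\E f_j^2\le K+1\le2K$. Lemma~\ref{lem:tail} with $t=\epsilon/4$ and a union bound give
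\[
\Prob\Big[\max_{0\le j\le M}|\Eh f_j-\E f_j|>\frac\epsilon2\Big]
\le\frac{2K}{\sinh(3\ln z)}=\frac{4K}{z^3-z^{-3}}\le\frac Kz=\beta .
\]
Outside this event, every $g_j=f_0+f_j$ satisfies $|\Eh g_j-\E g_j|\le\epsilon$, and so $|P^\star-\hat P^\star|\le\epsilon$.

\medskip\noindent\textbf{The lower bound.}
Let $N$ be sufficient. Let $A$ be the set of sequences in $\{0,1\}^N$ with average below $1/2-\epsilon$, and put $p=|A|/2^N$. We apply \eqref{eq:suff} to two distributions.

First, take $x=x_\emptyset$ and $y\sim\mathrm{Bernoulli}(1/2-3\epsilon)$, and let $Q$ be the law of the $N$ labels. By (d), $P^\star=1/2-3\epsilon$ and $\hat P^\star$ is the average label. Thus $Q(A)\ge1-\beta$, and Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
(1-\beta)^2\le Q(A)^2\le|A|\sum_{w\in\{0,1\}^N}Q(w)^2=p\,(1+36\epsilon^2)^N .
\end{equation}

Second, at level $\rho=0$ take $(x,y)=(x_S,0)$ with $S$ uniformly random. For the other losses take $x=x_\emptyset$ and $y\sim\mathrm{Bernoulli}(1/2)$. By (c) and (d), each of $g_1,\dots,g_M$ is a fair coin, so $P^\star=1/2$, and $g_1,\dots,g_K$ are independent. If the sequence of sample losses of any of $h_1,\dots,h_K$ lies in $A$, then $\hat P^\star<P^\star-\epsilon$. Therefore
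\[
1-\beta\le(1-p)^K\le\frac1{1+Kp},\qquad\text{so}\qquad p\le\frac1{(1-\beta)z}.
\]
Inserting this in \eqref{eq:cs} gives $e^{36N\epsilon^2}\ge(1-\beta)^3z\ge z/3\ge z^{1/5}$, where we used $\beta\le1/4$ and $z\ge4$. Taking logarithms completes the proof.
\end{proof}

\section{Remarks on the scope of the result}\label{app:scope}

Nothing in this appendix is used in the proof above.

\medskip\noindent\textbf{Assumption~\ref{as:room} is necessary.}
Suppose the lower bound of Proposition~\ref{prop:main} at $\rho=0$ holds for every $\rho_o$, with a constant independent of $\rho_o$. Under the usual measurability conventions, a binary loss class of VC dimension $D$ has uniform deviation at most $\epsilon$ with probability $1-\beta$ once $N\ge C(D+\ln(1/\beta))/\epsilon^2$, where $C$ is universal \cite[Theorem~6.8]{ssbd}. The level-$0$ loss classes therefore shatter arbitrarily large sets as $\rho_o\to0$.

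Since $\cY$ is finite, for every $k$ one of them shatters $k$ examples $(x_1,y),\dots,(x_k,y)$ with a common label. Choose $h_l$ to have loss $1$ on the $l$-th example and loss $0$ on the others, and put $V_l=\{h_l\ne y\}$. Then $\fr_{x_i}(V_l)>0$ if and only if $i=l$. The sets $U_l=V_l\setminus\bigcup_{i\ne l}V_i$ satisfy Assumption~\ref{as:room}. In particular, the result fails for a Gaussian $\fr$ on $\Delta=\R^d$, because all the measures $\fr_x$ then have the same null sets.

\medskip\noindent\textbf{Uniform convergence.}
Proposition~\ref{prop:formal} holds verbatim if $|P^\star-\hat P^\star|$ in \eqref{eq:suff} is replaced by $\max_h|\Eh g_h-\E g_h|$. The upper bound was proved in that form. The lower bound carries over because this maximum is at least $|P^\star-\hat P^\star|$.

\section{Proof of the Gaussian trade-off}\label{app:gauss}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
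If $\pi\in\{0,1\}$, the stated classifier is constant and has zero risk, so assume $0<\pi<1$. Write a linear classifier as $\operatorname{sign}(w^\top x-c)$ with $\|w\|_2=1$ and $c\in[-\infty,\infty]$. By the rotation invariance of $\fr$, its level-$\rho$ loss is $\I[y(w^\top x-c)<v_\rho]$. Its risk is therefore $R(w^\top\mu-v_\rho,c)$, where
\[
R(a,c)=\pi\,\Phi(c-a)+(1-\pi)\,\Phi(-c-a)
\]
and $\Phi$ is the standard normal distribution function. The function $R$ is nonincreasing in $a$, and $\partial R/\partial c$ has the sign of $2ac-q$. Hence the risk is minimized by $w=\mu/\|\mu\|_2$ and $c=q/(2a)$, where $a=\|\mu\|_2-v_\rho>0$. This is the stated classifier.

The likelihood-ratio test is linear, so the Bayes risk is $\min_cR(\|\mu\|_2,c)$. Since $0\le\Phi'\le1/2$, the function $a\mapsto\min_cR(a,c)$ is nonincreasing and $\frac12$-Lipschitz. The excess risk thus lies in $[0,v_\rho/2]$. Finally, $v_\rho\le\gamma$, and symmetry and Chebyshev's inequality give
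\[
2\rho\,v_\rho^2\le\E\delta_1^2=\frac{\E\|\delta\|_2^2}{d}\le\frac{\gamma^2}{d}.\qedhere
\]
\end{proof}

\end{document}
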